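# A converse theorem for assume-guarantee contracts with fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which interconnected systems can be proved safe by assume-guarantee contracts when each guarantee concerns one link and may use a fading memory of the signals on that link. We consider Lipschitz closed-loop subsystems with compact initial sets and safe regions, on an arbitrary graph. Contracts with strict barrier inequalities exist if and only if all networks assembled from copies of the subsystems keep a common safety margin under small disturbances and bumpless exchanges of links. First-order filters and polynomials then suffice. Their order and degree depend on local bounds and on the tolerance, but not on the number of subsystems. Consequently, on trees and on graphs of sufficiently large girth, every network that is safe with a margin and settles into a product set has such contracts. Without a prescribed tolerance, the existence of contracts is undecidable, even for rings of three identical polynomial subsystems that have a centralized barrier function.

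## I. Introduction

A barrier function proves that the state of a dynamical system never leaves a safe region [2]. For a single system this method loses essentially nothing, since robust safety implies the existence of a barrier function under compactness assumptions [3], [4]. Finding one becomes expensive as the dimension grows, so large networks are verified piece by piece. With assume-guarantee contracts (AGCs), each subsystem proves a guarantee from assumptions on its neighbors, and the local proofs are composed [5]–[7].

Tan, Papachristodoulou and Dimarogonas [1] compute such contracts by sum-of-squares (SOS) programming and let neighbors negotiate them. Their completeness statements concern acyclic and homogeneous networks, and are relative to a scalar parameterization of memoryless contracts. They leave general graphs open, and they point out that a failed negotiation does not show the network to be unsafe. One question lies behind both issues: which safe networks have a contract proof at all, and how large must the contracts be?

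Existing necessity results address other questions. It is shown in [8] that, under a regularity condition, a given product set is invariant exactly when its factors are locally invariant. A safe network, however, need not have a suitable invariant product set (Section IV-A). For linear networks on acyclic graphs, [9] derives link-wise supply rates from an additive Lyapunov function that is assumed to exist. In [10], the limit of a distributed stability test is expressed as a worst case over the systems that the test cannot distinguish. For discrete programs, completeness of assume-guarantee rules is studied in [11], [12]. We know of no earlier condition on trajectories that is necessary and sufficient for a nonlinear network to have finite-dimensional contracts with memory.

Our starting point is the ring of rooms in [1], whose contract does not depend on the number of rooms. It therefore proves the safety of many networks besides the given one. In fact, every family of link contracts is valid on all coverings of the interconnection graph. If its memory fades, it also survives a swap of two links that have long carried nearly equal signals. We prove that these are the only obstructions to a contract proof.

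- **Theorem 1** is the converse theorem, for arbitrary graphs and an infinite horizon. It yields polynomial contracts whose size is fixed by local bounds and a tolerance.
- **Theorem 2** removes the swaps under a settling assumption. On graphs with few short cycles it also removes the coverings, so that only the given network matters.
- **Proposition 2** gives a negotiation scheme for polynomial networks that terminates on every graph and is complete up to the tolerance.
- **Theorem 3** shows that no terminating scheme is complete without a tolerance.

Several ingredients have precedents. That local reasoning cannot distinguish a graph from its coverings goes back to Angluin [13]; see [14] for compositional invariants. Filters on interconnection signals are standard in the theory of integral quadratic constraints [15], and approximation by linear filters followed by a polynomial is classical [16]. Our induction over time windows is a form of $k$-induction [17], the final smoothing step is in the spirit of [3], [4], and the negotiation loop is the Houdini procedure [18]. Theorem 3 combines ideas from parameterized verification [19], [20] with the clocked simulation of machines by differential equations [21], [22]. The new step is the construction of local contracts from the safety of the coverings.

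## II. Notation and Preliminaries

*Notation:* $|\cdot|$ is the maximum norm, $\operatorname{dist}$ is the associated distance, and $\|\cdot\|$ is the Euclidean norm. Vector inequalities are componentwise. A point has *margin* $\mu$ in a set if the closed cube of radius $\mu$ around it lies in that set.

### A. Systems and interconnections

A network $G$ has $N$ subsystems, placed on the nodes of a connected undirected multigraph without loops. Edges are called *links* and their ends *ports*. The ports of node $i$ form the set $\mathcal P_i$, and $\bar p$ is the port opposite to $p$. As in [1], the local feedback laws are given. The closed loop is

$$\dot x_i=F_i(x_i,w_i),\qquad w_i=(w_p)_{p\in\mathcal P_i},\qquad y_p=o_p(x_i),\qquad w_p=y_{\bar p}. \tag{1}$$

A one-way link has $o_p\equiv0$ at one end. Subsystem $i$ has an initial set $X_i^0$ and a safe region $\mathcal Q_i$. We write $W_p^0=o_{\bar p}(X_j^0)$, where $j$ owns $\bar p$. The network is *safe with margin* $\mu$ if every solution from $\prod_iX_i^0$ has margin $\mu$ in $\prod_i\mathcal Q_i$ at all times.

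**Assumption 1.** The sets $X_i^0\subseteq\mathcal Q_i$ are nonempty and compact, and there are integers $B,L,n\ge1$ such that:

1. $\mathcal Q_i\subseteq\{|x_i|\le B\}$, and each $o_p$ is $1$-Lipschitz with $|o_p|\le B$;
2. each $F_i$ is $L$-Lipschitz with $|F_i|\le L$;
3. each subsystem has at most $n$ states, $n$ scalar inputs and $n$ scalar outputs.

This assumption is in force throughout. Locally Lipschitz data can be put in this form by rescaling the outputs and saturating outside a large cube. We set $\Lambda=L+1$.

We call $G$ *polynomial* if $F_i$ and $o_p$ agree with polynomials on $\mathcal Q_i\times\{|w_i|\le B\}$, the sets $X_i^0$ and $\mathcal Q_i$ are given by finitely many weak polynomial inequalities, and the corresponding strict inequalities give $\operatorname{int}\mathcal Q_i$.

### B. Assume-guarantee contracts with memory

A *monitor* for a link with signal $y=(y_p,y_{\bar p})$ is a system
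$$\dot z=\varphi(z,y),\qquad z(0)=\psi(y(0)).$$
Here $\varphi$ is locally Lipschitz, and $\psi$ is continuous with values in a compact set $Z$ that is invariant for all measurable inputs with $|y|\le B$. Monitors belong to the proof and do not act on the plant.

A monitor has *fading memory* if for every $\kappa>0$ there are $\kappa',S>0$ such that any two solutions in $Z$, whose inputs differ by at most $\kappa'$ on an interval of length $S$, are $\kappa$-close at its end. An example is the *filter bank of order* $m$,

$$\dot\theta=-\theta,\quad\theta(0)=1,\qquad\dot z^k=k(y-z^k),\quad z^k(0)=y(0),\quad k=1,\dots,m, \tag{2}$$

with $Z$ the cube of radius $B$.

Each end $p$ of a link runs its own copy $z_p\in Z_p$ of the link's monitor, with $w_p$ in place of $y_{\bar p}$. The augmented state $\xi_i=(x_i,(z_p)_{p\in\mathcal P_i})$ then obeys an equation $\dot\xi_i=f_i(\xi_i,w_i)$. Let $\Xi_i=\mathcal Q_i\times\prod_pZ_p$, and let $\Xi_i^0$ be the set of values $\xi_i(0)$ generated by $x_i(0)\in X_i^0$ and $w_p(0)\in W_p^0$.

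**Definition 1.** *Compatible contracts* consist of a monitor for each link, a continuous guarantee function $g_p$ for each port, and a $C^1$ barrier function $h_i$ for each subsystem. These functions may be vector-valued. For all $\xi_i\in\Xi_i$ and $|w_i|\le B$, the following must hold.

- **(C1)** If $\xi_i\in\Xi_i^0$, then $h_i(\xi_i)>0$.
- **(C2)** If $h_i(\xi_i)\ge0$, then $x_i\in\operatorname{int}\mathcal Q_i$ and $g_p(o_p(x_i),z_p)>0$ for all $p\in\mathcal P_i$.
- **(C3)** If $h_i(\xi_i)\ge0$ and $g_{\bar p}(w_p,z_p)\ge0$ for all $p\in\mathcal P_i$, then $\nabla h_{i,k}(\xi_i)\cdot f_i(\xi_i,w_i)>0$ for every component with $h_{i,k}(\xi_i)=0$.

They are *polynomial contracts of order* $m$ if the monitors are (2) and all $h_i,g_p$ are scalar polynomials.

The guarantee at one end of a link is thus the assumption at the other end. Without monitors, this is a strict version of the invariance contracts of [1], [5], with the derivative condition imposed only on the boundary.

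### C. Replicas and runs

A *replica* of $G$ is a finite network of copies of its subsystems in which each copy of a port $p$ is linked to exactly one copy of $\bar p$. Its graph is a covering of the graph of $G$. A copy of subsystem $i$ has *type* $i$ and inherits $X_i^0$ and $\mathcal Q_i$. An *unfolding* is defined in the same way, except that its graph is a tree and may be infinite.

An *exchange* replaces two copies $\{p_1,\bar p_1\}$, $\{p_2,\bar p_2\}$ of one link by the new links $\{p_1,\bar p_2\}$, $\{p_2,\bar p_1\}$.

**Definition 2.** Let $0<\varepsilon\le1$. In an *$\varepsilon$-run*, finitely many replicas are switched on at arbitrary times, each starting in its initial sets. Every active copy satisfies $|\dot x-F(x,w)|\le\varepsilon$ almost everywhere, where $w$ collects the outputs of its current partners. Finitely many exchanges take place. An exchange at time $t$ must be *bumpless*: both old links have been in place throughout $[t-1/\varepsilon,t]$, and on that interval

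$$|y_{p_1}-y_{p_2}|\le\varepsilon,\qquad|y_{\bar p_1}-y_{\bar p_2}|\le\varepsilon. \tag{3}$$

The network $G$ is *$\varepsilon$-safe* if, in every $\varepsilon$-run, every copy has margin $\varepsilon$ in its safe region at all times.

Runs can be shifted in time and placed side by side.

We also need the usual bound on the spread of a perturbation. Suppose that continuous functions $E_1,\dots,E_R\ge0$ on $[0,S]$ satisfy $E_R\le2\Lambda S$ and $E_k(t)\le L\int_0^tE_{k+1}$ for $k<R$. Repeated integration gives

$$E_1\le\beta_R(S):=2\Lambda S\,\frac{(LS)^{R-1}}{(R-1)!}, \tag{4}$$

and $\beta_R(S)\to0$ as $R\to\infty$.

### D. Sum-of-squares certificates

Putinar's theorem [23] states that a polynomial that is positive on $\{a_1\ge0,\dots,a_s\ge0\}$ equals $\sigma_0+\sum_j\sigma_ja_j$ for SOS polynomials $\sigma_j$, provided that one $a_j$ has the form $R^2-\|\cdot\|^2$. For polynomial contracts of a polynomial network, each of (C1)–(C3) asserts strict positivity on a compact set of this kind. For (C1), one uses a neighbor's initial state as an additional variable at each port. Such contracts can therefore always be verified by local SOS identities.

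### E. Problem formulation

We consider two problems.

- **(P1)** Characterize the networks that have compatible contracts, and bound the size of the contracts.
- **(P2)** Determine whether a terminating negotiation can find contracts whenever they exist.

## III. Proposed solutions

### A. The converse theorem

**Theorem 1.** Under Assumption 1, the following are equivalent.

1. $G$ has compatible contracts whose monitors have fading memory.
2. $G$ has polynomial contracts of some order.
3. $G$ is $\varepsilon$-safe for some $\varepsilon$.

Moreover, from $B,L,n$ and a rational $\varepsilon$ alone, one can compute an order $m$ and finite sets $\mathcal H,\mathcal G$ of rational polynomials such that every $\varepsilon$-safe network has polynomial contracts of order $m$ with $h_i\in\mathcal H$ and $g_p\in\mathcal G$.

Neither $N$ nor the graph enters these bounds. If the subsystems come from a fixed finite list of polynomial models, only finitely many SOS identities can occur for a given $\varepsilon$, so their degrees are independent of $N$ as well.

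The implication 2) ⇒ 1) is immediate. The next proposition gives 1) ⇒ 3), and Section III-B proves the rest.

**Proposition 1.** If $G$ has compatible contracts, then all its replicas are safe with a common positive margin. If the monitors have fading memory, then $G$ is $\varepsilon$-safe for some $\varepsilon$.

*Proof.* By compactness there is $c>0$ with two properties. First, on $\Xi_i\cap\{h_i\ge0\}$ we have $g_p\ge c$, and $x_i$ has margin $c$. Second, $\nabla h_{i,k}\cdot f_i\ge c$ whenever the hypotheses of (C3) hold and $h_{i,k}\le c$.

Consider an $\varepsilon$-run in which every copy runs its own monitors. On a link that was not created by an exchange, the two monitor states coincide. On a link created at time $s$, condition (3) shows that the two monitors receive $\varepsilon$-close inputs from time $s-1/\varepsilon$ onwards. By fading memory and uniform continuity, for small $\varepsilon$ the value of $g_p$ changes by at most $c/2$ when one monitor state is replaced by the other.

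Suppose that $t^*$ is the first time at which some copy has $h_{i,k}=0$ or leaves $\operatorname{int}\mathcal Q_i$. By (C2), a component $h_{i,k}$ must vanish at $t^*$. Up to that time all guarantees hold with slack $c$, so all assumptions hold. Just before $t^*$ we therefore have $\frac{d}{dt}h_{i,k}\ge c-C\varepsilon$ almost everywhere, where $C$ depends only on the gradients of the barrier functions. For small $\varepsilon$ this is positive, a contradiction. Hence all copies keep margin $c$, and we may take $\varepsilon\le c$.

For an undisturbed replica without exchanges, the same argument applies and fading memory is not used. ∎

### B. Local barrier function and AGC construction

Assume that $G$ is $\varepsilon$-safe, and set

$$\tau=\frac1\varepsilon,\qquad\delta=\frac{\varepsilon}{4L},\qquad\rho=\frac{\delta}{40\Lambda}.$$

We first show that locally consistent trajectories can be assembled into a run. We then show that the filter bank detects local consistency. Together these facts give guarantees that reproduce themselves, and the last step turns them into polynomials.

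#### 1) Assembling runs

An *arc* of type $i$ is a pair $(x,w)$ on a compact interval, with $x$ absolutely continuous, $w$ measurable, $|w|\le B$, and $|\dot x-F_i(x,w)|\le\varepsilon/2$ almost everywhere. Restrictions of arcs are shifted in time when necessary.

Let $\mathcal S_i$ be the set of arcs $(x,w)$ on $[0,\tau]$ for which some $\varepsilon$-run ending at time $\tau$ has two properties:

- all its final links have been in place throughout $[0,\tau]$;
- on $[0,\tau]$, some copy of type $i$ has state $x$ and inputs within $\varepsilon/2$ of $w$.

A *family* on $[0,S]$ assigns an arc to every node of an unfolding, so that $|w_q-y_{\bar q}|\le\delta$ at all ports $q$ and all times. It is *fresh* if all its arcs start in the initial sets. It is *aged* if $S=2\tau$ and the restriction of each arc to $[0,\tau]$ lies in the set $\mathcal S_i$ of its type.

**Lemma 1.** Let $(x,w)$ be an arc of type $i$ in a fresh or aged family on $[0,S]$. Then $x(S)$ has margin $\varepsilon$ in $\mathcal Q_i$. If $S\ge\tau$, the restriction of the arc to $[S-\tau,S]$ lies in $\mathcal S_i$.

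*Proof.* Let $v_0$ be the node that carries the arc. Choose $R\ge1$ with $\beta_R(S)\le\delta$, and let $\mathbb B$ be the ball of radius $R$ around $v_0$ in the unfolding. Put $S_0=0$ in the fresh case and $S_0=\tau$ in the aged case. We first build a run that, at time $S_0$, contains copies $\hat v$ of the nodes $v\in\mathbb B$, wired as in $\mathbb B$ and with states $x_v(S_0)$.

In the aged case, take for each $v\in\mathbb B$ a separate run witnessing that its first half lies in the set $\mathcal S_j$ of its type $j$. Let $\hat v$ be the witnessing copy, and place these runs side by side. Consider a link of $\mathbb B$ that joins port $q$ of $v$ to port $\bar q$ of $u$. At time $\tau$, exchange the link at port $q$ of $\hat v$ with the link at port $\bar q$ of $\hat u$. This joins $\hat v$ to $\hat u$, and joins their former partners to each other.

The exchange is bumpless. On $[0,\tau]$, the output of the former partner of $\hat u$ is within $\varepsilon/2$ of $w_{\bar q}$, hence within $\varepsilon/2+\delta\le\varepsilon$ of $y_q$. The other inequality in (3) is symmetric. Different links of $\mathbb B$ use different old links, so all these exchanges can be made.

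In the fresh case, take for each $v\in\mathbb B$ a copy of $G$ in an admissible initial state, with a node $\hat v$ at $x_v(0)$. Rewire in the same way, and switch on the resulting replica at time $0$.

Now continue the run on $[S_0,S]$ without exchanges. Let $\hat v_0$ follow the curve $x$. Drive every other $\hat v$ with the disturbance
$$d_v=\dot x_v-F_v\big(x_v,(y_{\bar q})_{q\in\mathcal P_v}\big),\qquad|d_v|\le\varepsilon/2+L\delta\le\varepsilon,$$
computed from the family. Leave the remaining copies undisturbed.

Let $E_k$ be the largest value of $|x_{\hat v}-x_v|$ over the nodes within distance $k$ of $v_0$. These functions satisfy the hypotheses of (4), with time counted from $S_0$, so $E_1\le\delta$. The inputs of $\hat v_0$ are therefore within $2\delta\le\varepsilon/2$ of $w$, and its disturbance is at most $\varepsilon/2+2L\delta=\varepsilon$.

We have thus built an $\varepsilon$-run, and the first claim follows from $\varepsilon$-safety. If $S\ge\tau$, then $S-S_0\ge\tau$ in both cases, and this run witnesses the second claim. ∎

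#### 2) Recovering signals from the filter bank

Call a measurable signal $u$ *regular* if $|u|\le B$ and
$$|u(s)-u(s')|\le2\Lambda\,(|s-s'|+2/m)\quad\text{for all }s,s'.$$
The outputs of an arc are $\Lambda$-Lipschitz, and hence regular.

**Lemma 2.** From $B,L,\varepsilon$ one can compute $m\ge64\Lambda/\delta$ and $\eta>0$ such that the following holds. If $u,u'$ are regular on $[0,\infty)$ and
$$\Big|\int_0^\infty ke^{-ka}(u-u')(a)\,da\Big|\le\eta\quad\text{for }k=1,\dots,m,$$
then $|u-u'|\le\delta/2$ on $[0,2\tau]$.

*Proof.* Fix $a_0\in[0,2\tau]$, and let $\kappa$ be the symmetric tent function of integral one on $[a_0,a_0+\rho]$. The function $\omega(v)=\kappa(-\ln v)/v$, with $\omega(0)=0$, is Lipschitz on $[0,1]$, with a constant bounded in terms of $\rho$ and $\tau$. Hence its Bernstein polynomial of some degree $m_0-1$ approximates it within $\delta/(16B)$. Write this polynomial as $\sum_{k=1}^{m_0}c_kkv^{k-1}$, with $\sum_k|c_k|\le C$. Both $m_0$ and $C$ are computable and independent of $a_0$.

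Take $m\ge\max(m_0,64\Lambda/\delta)$ and $\eta\le\delta/(8C)$. The substitution $v=e^{-a}$ gives
$$\Big|\int\kappa\,(u-u')\Big|\le C\eta+\delta/8\le\delta/4.$$
By regularity, this integral differs from $(u-u')(a_0)$ by at most $4\Lambda(\rho+2/m)\le\delta/10+\delta/8$. The sum of the two bounds is less than $\delta/2$. ∎

We fix this $m$ and decrease $\eta$ so that

$$\eta\le\frac{\Lambda}{2m},\qquad\eta\le e^{-2\tau}(1-e^{-\rho}). \tag{5}$$

#### 3) Guarantees that reproduce themselves

An arc on $[0,t]$ is *initial* if $x(0)\in X_i^0$ and $w_p(0)\in W_p^0$ for all $p$. It determines monitor states $z_p(s)$ through (2). We extend its signals to negative times by their values at $0$. The $k$th filter of a signal $u$ then has the value $\int_0^\infty ke^{-ka}u(s-a)\,da$ at time $s$.

An initial arc on $[0,t]$ is *embedded* if its inputs are regular and one of the following holds:

- $t\le2\tau$ and the arc belongs to a fresh family;
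- $t>2\tau$ and its restriction to $[t-2\tau,t]$ belongs to an aged family.

Every initial arc with $t=0$ is embedded, because the neighbors' initial states can be chosen to produce the values $w_p(0)$. For $p\in\mathcal P_i$, define

$$\Gamma_p=\{(y_p(t),z_p(t)):\ (x,w)\text{ is an embedded arc of type }i\text{ on }[0,t],\ t\ge0\}.$$

The next lemma is the key step. If the neighbors respect these sets approximately, then the subsystem respects them exactly.

**Lemma 3.** An initial arc of type $i$ on $[0,t]$ is embedded if

$$\operatorname{dist}\big((w_p(s),z_p(s)),\Gamma_{\bar p}\big)<\eta\quad\text{for all }p\in\mathcal P_i,\ s\in[0,t]. \tag{6}$$

*Proof.* A $\Lambda$-Lipschitz output is within $\Lambda/m$ of its $m$th filter. By (5) and (6), $w_p$ is therefore within $\Lambda/m+2\eta\le2\Lambda/m$ of its own $m$th filter. That filter is then $2\Lambda$-Lipschitz by (2), and so $w_p$ is regular.

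For each $p$ and $s$, condition (6) provides a *witness*. This is an embedded arc on some interval $[0,s']$, with signals $y',w'$ at port $\bar p$, whose final monitor state is $\eta$-close to $z_p(s)$. Lemma 2 gives

$$|w_p(s-a)-y'(s'-a)|\le\frac\delta2,\qquad|y_p(s-a)-w'(s'-a)|\le\frac\delta2\qquad(0\le a\le2\tau). \tag{7}$$

The coordinate $\theta$ gives $|e^{-s}-e^{-s'}|<\eta$. By (5),

$$|s-s'|\le\rho\quad\text{whenever }\min(s,s')\le2\tau. \tag{8}$$

A witness comes with a family. Its *branch* is the part of that family which remains attached to the witness when the link at $\bar p$ is cut. Attaching one branch to each port of the given arc produces an unfolding.

*Case 1: $t\le2\tau+\rho$.* Take witnesses at $s=\max(0,t-2\rho)\le2\tau-\rho$. By (8) we have $s'\le2\tau$, so their families are fresh.

If $s'\ge t$, restrict the branch to $[0,t]$. If $s'<t$, continue it to time $t$ with the exact dynamics (1), holding $w'$ at the value $w'(s')$. This continuation exists by Picard iteration in the space of bounded sequences, and $y',w'$ remain regular.

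For $t_0\in[0,t]$, put $t_1=\min(t_0,s)$ and $t_2=t_1+s'-s$. Then $|t_0-t_1|\le2\rho$ and $|t_0-t_2|\le3\rho$. Using (7) with $a=s-t_1$, and regularity, we obtain
$$|w_p(t_0)-y'(t_0)|\le\frac\delta2+10\Lambda\rho+\frac{8\Lambda}m\le\delta.$$
The same bound holds for $|y_p(t_0)-w'(t_0)|$. The arc and the branches thus form a fresh family on $[0,t]$.

This finishes the case if $t\le2\tau$. If $t>2\tau$, apply Lemma 1 to every arc of this family, restricted to $[0,t-\tau]$. It shows that the restriction of the family to $[t-2\tau,t]$ is aged.

*Case 2: $t>2\tau+\rho$.* We use induction on $\lceil t/\tau\rceil$. The restriction of the arc to $[0,t-\tau]$ satisfies (6), so it is embedded. By Lemma 1, its piece on $[t-2\tau,t-\tau]$ lies in $\mathcal S_i$.

Take witnesses at $s=t$. By (8) we have $s'>2\tau$, so their families are aged. By (7), their branches and the restriction of the arc to $[t-2\tau,t]$ form a family. The first half of every arc in it lies in the appropriate set $\mathcal S_j$, so this family is aged. ∎

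#### 4) Polynomial barrier functions

*Completion of the proof of Theorem 1.* Put $\gamma=\eta/16$, and note that $\gamma\le\varepsilon/2$. Consider trajectories with $|\dot\xi-f_i(\xi,w)|\le\gamma$ and measurable $|w|\le B$, initialized by (2) from $x(0)\in X_i^0$ and $w_p(0)\in W_p^0$, that satisfy

$$\operatorname{dist}\big((w_p,z_p),\Gamma_{\bar p}\big)\le\eta/2\quad\text{for all }p\in\mathcal P_i\text{ and at all times}. \tag{9}$$

Let $K_i$ be the closure of the set of their endpoints. Since the neighbors' initial arcs of length zero are embedded, we have $\Xi_i^0\subseteq K_i$.

The pair $(x,w)$ of such a trajectory is an initial arc. Every mode of (2) decays at rate at least one, so the perturbed and the exact monitor states differ by at most $\gamma$. Thus (6) holds and the arc is embedded. Lemma 1 and the definition of $\Gamma_p$ give

$$x\text{ has margin }\varepsilon\text{ in }\mathcal Q_i\quad\text{and}\quad\operatorname{dist}\big((o_p(x),z_p),\Gamma_p\big)\le\gamma\qquad\text{on }K_i. \tag{10}$$

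Let $L'\ge1$ be a Euclidean Lipschitz constant of $f_i$ in $\xi$, depending only on $L,n,m$. Put $r=\gamma/(4L')\le\eta/64$, and let $D$ be the Euclidean distance to $K_i$. Let $\tilde D$ be the convolution of $D$ with a fixed smooth probability density supported in the ball of radius $r/8$. We claim that

$$\nabla\tilde D(\xi)\cdot f_i(\xi,w)\le-3\gamma/4 \tag{11}$$

whenever $r/4\le D(\xi)\le3r/4$, $|w|\le B$, and $\operatorname{dist}((w_p,z_p),\Gamma_{\bar p})\le3\eta/8$ for all $p$.

Let $\xi_1$ be a point of differentiability of $D$ with $\|\xi_1-\xi\|\le r/8$, and let $\xi_2$ be its nearest point in $K_i$. Then $\nu=\nabla D(\xi_1)$ is the unit vector from $\xi_2$ towards $\xi_1$, and $\|\xi-\xi_2\|\le r$. In particular, $(\xi_2,w)$ satisfies (9) strictly.

Trajectories that end near $\xi_2$ can therefore be continued for a fixed short time along the field $f_i(\cdot,w)+\gamma\nu$. Passing to the limit, the solution of this field from $\xi_2$ stays in $K_i$ for a short time. It cannot come closer to $\xi_1$, so $\nu\cdot f_i(\xi_2,w)+\gamma\le0$. Hence
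$$\nu\cdot f_i(\xi,w)\le-\gamma+L'r=-3\gamma/4.$$
Averaging over $\xi_1$ proves (11).

Now choose polynomials that satisfy, on the cubes of radius $B$,

$$\Big|h_i-\big(\tfrac r2-\tilde D\big)\Big|\le\frac r8,\qquad\big|(\nabla h_i+\nabla\tilde D)\cdot f_i\big|\le\frac\gamma4,\qquad\Big|g_p-\big(\tfrac\eta4-\operatorname{dist}(\cdot,\Gamma_p)\big)\Big|\le\frac\eta8. \tag{12}$$

Then $|h_i-(r/2-D)|\le r/4$, and we check the three conditions.

- On $\Xi_i^0\subseteq K_i$ we have $h_i\ge r/4$, which is (C1).
- If $h_i\ge0$, then $D\le3r/4$. By (10), $x\in\operatorname{int}\mathcal Q_i$ and the distance to $\Gamma_p$ is at most $\gamma+r<\eta/8$. Thus $g_p>0$, which is (C2).
- If $h_i=0$ and all $g_{\bar p}\ge0$, the hypotheses of (11) hold. Thus $\nabla h_i\cdot f_i\ge\gamma/2$, which is (C3).

It remains to bound the polynomials. The number of variables, the function $\tilde D$ and its derivatives up to order three all have computable bounds in terms of $B,L,n,\varepsilon$. The functions $\operatorname{dist}(\cdot,\Gamma_p)$ are $1$-Lipschitz and bounded by $2B$. Tensor Bernstein polynomials of one computable degree therefore achieve (12) with half the allowed errors, and their coefficients are bounded. Rounding the coefficients to a fixed rational grid gives the finite sets $\mathcal H$ and $\mathcal G$. ∎

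### C. Networks that settle

Exchanges happen only after a long wait, so they should be harmless if the network has settled by then.

**Definition 3.** Let $\Omega_i\subseteq\mathcal Q_i$ and $T,\mu>0$. A network *settles with data* $(\Omega,T,\mu)$ if every solution that starts in $\prod_iX_i^0$ or in $\prod_i\Omega_i$ has margin $\mu$ in $\prod_i\Omega_i$ throughout $[T,2T]$.

The product of the sets $\Omega_i$ need not be invariant, and no small-gain condition is imposed.

**Theorem 2.** Under Assumption 1, the following hold.

1. Suppose that all replicas of $G$ settle with the same data. Then $G$ has compatible contracts, for any choice of monitors, only if all replicas are safe with a common positive margin. In that case it has polynomial contracts.
2. There is an integer $\ell=\ell(L,T,\mu)$ such that, if $G$ itself is safe with margin $\mu$, settles with data $(\Omega,T,\mu)$, and has no cycle shorter than $\ell$, then $G$ has polynomial contracts. Their order and degree are bounded in terms of $B,L,n,T,\mu$.
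3. The conclusion of 2) also holds if the condition on cycles is replaced by the following one, and each cycle shorter than $\ell$ is merged into one subsystem: every set of at most $\ell^2$ nodes spans no more links than it has nodes.

*Proof.* We first prove a claim. Suppose that all replicas settle with data $(\Omega,T,\mu)$, and that their solutions from the initial sets have margin $\mu$ in the safe regions on $[0,2T]$. Then $G$ is $\varepsilon$-safe whenever

$$\varepsilon\le\min(1,\mu/2),\qquad1/\varepsilon>2T,\qquad2T\Lambda\varepsilon e^{2LT}\le\mu/2. \tag{13}$$

Consider an $\varepsilon$-run, and call the time since a copy was switched on its age. A copy of age at most $2T$ belongs to a replica that has seen no exchange. By Gronwall's inequality in the maximum norm, this replica stays within $\mu/2$ of its undisturbed solution. The copy therefore has margin $\mu/2$ in its safe region, and also in its set $\Omega_i$ if its age is at least $T$.

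Now take a copy of age greater than $2T$ at time $t$. Its connected component at that time is a replica, and all its members have age greater than $2T$. On $[t-T,t]$ each port takes part in at most one exchange. By (3), the component satisfies its equations for the final wiring, on this whole interval, with an error of at most $\varepsilon+L\varepsilon=\Lambda\varepsilon$.

By induction over time steps of length $T$, all members lie in their sets $\Omega_i$ at time $t-T$. Settling and Gronwall's inequality then give margin $\mu/2$ in $\Omega_i\subseteq\mathcal Q_i$ at time $t$. This proves the claim.

Item 1) follows from the claim, Proposition 1 and Theorem 1, after decreasing $\mu$ if necessary.

For item 2), choose $R\ge1$ with $\beta_R(2T)\le\mu/2$, and put $\ell=2R+1$. In any replica, the nodes within distance $R$ of a node $v$ have distinct types. Otherwise a path of length at most $2R$ would project to a closed walk in $G$ that contains a cycle.

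Take a solution of the replica that starts in the initial sets, or in the sets $\Omega_i$. Copy its initial values on this ball to $G$, and complete them to an initial state of the same kind. By (4), the two solutions differ at $v$ by at most $\mu/2$ on $[0,2T]$. The claim therefore applies with $\mu/2$, and Theorem 1 gives the contracts.

For item 3), observe that a short cycle with a chord, or two short cycles with a common node, would span more links than nodes. The short cycles can thus be merged separately, without creating loops. A cycle shorter than $\ell$ in the merged graph would pass through a merged node. It would then expand to fewer than $\ell^2$ nodes spanning more links than nodes, which is excluded. Merging preserves $B,L,T,\mu$ and replaces $n$ by at most $\ell n$, so item 2) applies. ∎

The graph condition in item 3) holds for all trees and all rings. For fixed degree and fixed $\ell$, it holds for a uniformly random regular graph with probability tending to one as $N\to\infty$ [24].

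**Corollary 1.** Let the graph be a tree, and let all solutions from the initial set converge to an asymptotically stable equilibrium in the interior of the safe region. Then $G$ has polynomial contracts if and only if these solutions remain in the interior of the safe region.

*Proof.* Necessity follows from Proposition 1. For sufficiency, let $\prod_i\Omega_i$ be a small closed cube around the equilibrium. Convergence is uniform on compact subsets of the basin of attraction, so $G$ settles and is safe with a positive margin. Theorem 2, item 2), applies. ∎

### D. Contract negotiation

Let $G$ be polynomial with rational data, and fix a rational $\varepsilon$. Each port keeps a list $\mathcal G_p$ of the guarantees that it currently offers.

**Algorithm 1** (negotiation on a general graph)

1. Compute $m,\mathcal H,\mathcal G$ from Theorem 1. Let each $\mathcal G_p$ contain all members of $\mathcal G$ with the appropriate variables, and mark all subsystems.
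2. Unmark any marked subsystem $i$. Let $\mathcal H_i$ contain those $h\in\mathcal H$ that individually satisfy (C1), the safety part of (C2), and (C3) under the assumptions $\mathcal G_{\bar p}$, $p\in\mathcal P_i$. If $\mathcal H_i=\emptyset$, return `False`.
3. For each $p\in\mathcal P_i$, delete every $g\in\mathcal G_p$ for which no $h\in\mathcal H_i$ satisfies the guarantee part of (C2). If $\mathcal G_p$ has changed, mark the owner of $\bar p$.
4. If no subsystem is marked, return `True`. Otherwise go to Step 2.

Each test is a first-order statement over the reals that involves only local data, so it is decidable.

**Proposition 2.** Algorithm 1 terminates after at most $N(1+n|\mathcal G|)$ local updates. If it returns `True`, the lists $\mathcal H_i,\mathcal G_p$ form compatible contracts. If it returns `False`, then $G$ is not $\varepsilon$-safe.

*Proof.* Every new mark is caused by a deletion, and there are at most $Nn|\mathcal G|$ deletions. If no subsystem is marked, all tests hold for the current lists, and stacking each list into a vector gives (C1)–(C3). If $G$ is $\varepsilon$-safe, take the polynomials $h_i,g_p$ of Theorem 1. By induction over the updates, $h_i\in\mathcal H_i$ and $g_p$ is never deleted, so `False` is not returned. ∎

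**Remark 1.** Under the graph conditions of Theorem 2, choose $\varepsilon$ by (13) with $\mu/2$ in place of $\mu$. The answer `False` is then a statement about the given network: either it is not safe with margin $\mu$, or it does not settle with data $(\Omega,T,\mu)$ for any $\Omega$.

### E. The limit of negotiation

The tolerance in Proposition 2 cannot be removed, even when the network is already known to be safe.

**Theorem 3.** Fix $N\ge3$. From a Turing machine $\mathsf M$ one can compute a ring of $N$ identical polynomial subsystems with rational data such that:

1. the ring, viewed as a single subsystem, has a polynomial barrier function;
2. if $\mathsf M$ accepts the empty input, the ring has polynomial contracts;
3. if $\mathsf M$ rejects the empty input, the ring has no compatible contracts for any monitors.

Consequently, the existence of compatible contracts for these rings is undecidable, and so is the existence of polynomial contracts. When polynomial contracts exist, no computable function of the ring bounds both their order and their degree.

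*Proof.* We may assume that $\mathsf M$ has a one-way tape with a left end marker, which it never passes, erases or writes elsewhere. We may also assume that its first $N$ steps move to the right.

*A cellular automaton.* Let $\mathbb A$ consist of the tape symbols and of the *heads*, which are pairs of a machine state and a tape symbol. Let $\lambda:\mathbb A^3\to\mathbb A$ be the usual local rule for one step of $\mathsf M$, with two changes. A head in a halting state disappears, and so does a head that would move right onto a marker. A triple without a head produces no head.

Initially each cell is either blank or a marker carrying the starting head. The markers divide a ring of any length into segments, and each head follows the computation of $\mathsf M$ in its own segment until it disappears. This has three consequences.

- On $N$ cells, all heads disappear within $N$ steps, and none rejects.
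- If $\mathsf M$ accepts, then on rings of all lengths the heads disappear within a fixed number of steps, and none rejects.
- If $\mathsf M$ rejects, a rejecting head appears on every sufficiently long ring with one marker.

*The subsystems.* The state consists of $a,b\in\mathbb R^{\mathbb A}$ and a clock $c\in\mathbb R^2$. Both outputs equal $a$, and the inputs are $w^-$ and $w^+$. Let $\chi$ equal $0$ below $1/3$ and $1$ above $2/3$, and be linear in between. It acts componentwise on vectors. Put
$$\Phi_\alpha=\max\{\chi(w^-_{\alpha_1})\chi(a_{\alpha_2})\chi(w^+_{\alpha_3}):\lambda(\alpha_1,\alpha_2,\alpha_3)=\alpha\},$$
with $\max\emptyset=0$, and consider

$$\begin{aligned}
\dot c&=(-c_2,c_1)+(1-\|c\|^2)c,\\
\dot b&=-b+\chi(c_2)\Phi+(1-\chi(c_2))\chi(b),\\
\dot a&=-a+\chi(-c_2)\chi(b)+(1-\chi(-c_2))\chi(a).
\end{aligned}\tag{14}$$

Initially $c=(1,0)$, and $a=b$ is the unit vector of one of the two initial symbols. The safe region requires all coordinates to lie in $[-2,2]$, and $a_\alpha\le1/2$ for every rejecting head $\alpha$. We take $B=3$ and replace the last two right-hand sides by rational polynomials that are within $1/20$ of them on the cube of radius $3$. Bernstein approximation makes this effective.

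*The simulation.* First let the clock be exact, so that $c_2=\sin t$, and allow errors of size $1/10$ in the last two equations of (14). Each coordinate relaxes at unit rate towards a target in $[0,1]$, and so stays in $[-0.1,1.1]$. While its target is a fixed bit, a coordinate within $0.3$ of that bit remains so. From any value, it comes within $0.1+e^{-5/3}<0.3$ of the bit in time $5/3$.

When $\sin t\ge0$, every vector $a$ holds its symbol, so $\Phi$ is the unit vector of the next symbol. We have $\sin t\ge2/3$ for longer than $5/3$, so $b$ acquires this symbol, and then retains it. When $\sin t\le0$, the vector $b$ is held and $a$ copies it. Each period thus performs one step of the automaton. The coordinates of a symbol that never occurs have target $0$ throughout, and stay at most $0.3$.

Two robustness properties follow. On any fixed time interval, sufficiently small disturbances, including their effect through the clock, fit within the remaining error allowance of $1/20$. Moreover, once all head coordinates of $a$ and $b$ are at most $0.3$ in all interacting copies, their targets are $0$ for arbitrary clock values and arbitrary wiring, so this bound persists. Small disturbances also keep $\|c\|\le3/2$.

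*Conclusion.* The ring of length $N$ loses its heads in bounded time. Viewed as one subsystem without links, it is therefore $\varepsilon$-safe for small $\varepsilon$, and Theorem 1 gives item 1).

If $\mathsf M$ accepts, all replicas lose their heads within a common time. Take $\varepsilon$ so small that the simulation is valid until then and that $1/\varepsilon$ exceeds this time. Exchanges then involve only components without heads. The ring is thus $\varepsilon$-safe, and Theorem 1 gives item 2).

If $\mathsf M$ rejects, a sufficiently long ring whose length is a multiple of $N$ is an unsafe replica. Proposition 1 gives item 3).

No algorithm that always halts can separate accepting machines from rejecting machines, which proves undecidability. Finally, the existence of polynomial contracts of bounded order and degree is a first-order statement over the reals. A computable bound would therefore yield such an algorithm. ∎

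A centralized barrier function for these rings can always be found by enumeration, so its degree is a computable function of $\mathsf M$. Compositional certificates can thus exceed centralized ones in size by more than any computable function.

## IV. Examples

### A. A damped ring: memory is needed and suffices

Consider $\dot x_i=-x_i+x_{i+1}-x_{i-1}$ on a ring of $N\ge3$ nodes, with $X_i^0=[-1,1]$ and $\mathcal Q_i=[-2,2]$.

Suppose that contracts without monitors exist, and let $a_i$ be the largest point of $\mathcal Q_i\cap\{h_i\ge0\}$. At the state $(x_{i-1},x_i,x_{i+1})=(-1,a_i,a_{i+1})$, conditions (C1)–(C3) force $\dot x_i\le0$. Hence $a_i\ge a_{i+1}+1$ for all $i$, which is impossible on a ring.

Every replica is a union of rings. Its solution operator is convolution with the Fourier coefficients of $e^{-t+2\mathrm it\sin\omega}$. By the Cauchy–Schwarz inequality and Parseval's identity, their absolute values sum to at most
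$$e^{-t}\Big(1+\frac{\pi}{\sqrt3}\sqrt2\,t\Big)\le(1+3t)e^{-t}<1.6.$$
All replicas are thus safe with margin $0.4$, and they settle with $\Omega_i=\mathcal Q_i$, $T=3$ and $\mu=0.4$. By (13) and Theorem 1, polynomial contracts exist, with order and degree independent of $N$.

### B. A diamond: short cycles must be merged

Consider
$$\dot x_1=-x_1,\qquad\dot x_2=-x_2+x_1,\qquad\dot x_3=-x_3+x_1,\qquad\dot x_4=-x_4+x_2-x_3.$$
Let $x_1(0)\in[-1,1]$, and let the other states start at $0$. Take $\mathcal Q_4=[-1/2,1/2]$ and $\mathcal Q_i=[-2,2]$ otherwise. The network is exponentially stable and safe, with $x_4\equiv0$.

In the connected twofold replica, the two inputs of a copy of node 4 descend from different copies of node 1. Opposite initial values give $x_4=t^2e^{-t}$, which exceeds $1/2$ at $t=2$. By Proposition 1, no choice of monitors yields compatible contracts, although the signal flow is acyclic.

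### C. Two latches: exchanges cannot be omitted

A sender has dynamics $\dot b=b-b^3$, $\dot c=-c$, $\dot u=u-u^3$, output $y=b(c^2+u^2)$, and safe region $[-2,2]^3$. It starts with $b=\pm1$, $c=1$ and $u\in[0,1]$. A receiver has dynamics
$$\dot r_\pm=-r_\pm+\chi(r_\pm)+10\chi(\pm y),\qquad r(0)=0,$$
and safe region $\{|r|\le12,\ \min(r_+,r_-)\le1/2\}$.

Every replica consists of copies of this pair. Each is safe with a margin under small disturbances, because $y$ never changes sign and one of the two latches $r_\pm$ stays near zero.

Now take two undisturbed copies with opposite values of $b$ and very small $u(0)>0$. The initial pulse sets one latch in each receiver. Both links then stay nearly silent for as long as we wish, which allows a bumpless exchange. When $u$ finally grows, the second latches are set and the receivers become unsafe. By Theorem 1, this network has no contracts with fading memory.

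## V. Conclusions

For Lipschitz closed-loop networks with compact initial sets and safe regions, link contracts with fading memory exist exactly when all replicas keep a safety margin under small disturbances and bumpless exchanges. One universal filter bank and polynomial functions then suffice, with sizes determined by local bounds and the tolerance. On graphs with few short cycles, after merging those cycles, it is enough that the network itself is safe with a margin and settles. For polynomial networks, negotiation can be made complete up to a tolerance on every graph, while exact completeness is incompatible with termination already on a ring of three.

The bounds obtained here are far too large for direct numerical use. Sharper bounds on the filter order, and an extension to controller synthesis, remain open.
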